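# KOLMOGOROV WIDTHS AND THE DETERMINISTIC GRADIENT COMPLEXITY OF STRONGLY CONVEX SEMI-INFINITE OPTIMIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The phase I - phase II method of Polak and He converges linearly on strongly convex semi-infinite problems, but each of its iterations uses a continuum of gradients. We determine the best possible rate when gradients are counted.

Consider a maximum of functions whose Hessians lie between $cI$ and $CI$. Suppose that at each point of the initial level set their gradients have norm at most $G$ and, for every $\omega<G$, lie within $\omega$ of a subspace of dimension at most $r(\omega)$, where $r\ge2$ is nonincreasing. For $\varepsilon\le G^2/C$ and in high dimension, the worst case number of active gradients that a deterministic method needs to reach accuracy $\varepsilon$ is, up to absolute constants,

$$\int_0^G\min\Big\{r(\omega)+\sqrt{r(\omega)C/c},\ \frac{\omega^2}{c\varepsilon}\Big\}\frac{d\omega}{\omega}.$$

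Hence a dimension-free linear rate per active gradient is possible exactly when $r$ is bounded. It is impossible even for analytic data. For gradients that are Lipschitz in an index ranging over an interval, the optimal error after $N$ gradients is of order $N^{-3}$, even if inactive gradients may be used.

## KEY WORDS

semi-infinite optimization, oracle complexity, lower bounds, Kolmogorov widths, bundle methods.

## 1. INTRODUCTION

Phase I - phase II methods are designed for problems of the form

$$\mathbf P:\quad \min\{\psi^0(x)\mid \psi^j(x)\le0,\ j=1,\dots,m\},\qquad \psi^j(x)=\max_{y\in Y_j}\phi^j(x,y), \tag{1.1}$$

with $x\in\mathbb R^n$. Polak and He [Pol.1] treat the case where the $Y_j$ are intervals, the gradients are Lipschitz on bounded sets, and the Hessians lie between $cI$ and $CI$. Under Slater's condition, their method converges linearly, with a ratio that does not involve $n$. With a large steering parameter it also becomes feasible after finitely many iterations. Its search direction, however, is built from $\nabla_x\phi^j(x,y)$ for *all* $y\in Y_j$. An implementation can compute only finitely many of these, so one may ask how much of the linear rate can be kept.

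Earlier work covers two extremes. Let $\kappa\triangleq C/c$. One smooth function requires of the order of $\sqrt\kappa\log(1/\varepsilon)$ gradients, and a general $G$-Lipschitz strongly convex function requires of the order of $G^2/(c\varepsilon)$ subgradients [Nem.1, Nes.1]. The semi-infinite cutting plane rates in [Ous.1] are of the second kind.

The closest intermediate results concern functions with $k$ smooth pieces and quadratic growth. Zhang and Sra [Zha.1] obtain $O(k^2\kappa\log(1/\varepsilon))$ oracle calls, and Lin and Zhang [Lin.1] obtain $O(k\sqrt\kappa\log(1/\varepsilon))$. Gladin [Gla.1] gives a nonsmooth cutting plane method whose cost depends on the dimension of a subspace that it discovers. The cost of discretization is studied in [Roy.1], and that of evaluating the members of a finite maximum one by one in [Car.1]. None of these papers gives matching bounds in terms of the way the gradients depend on $y$.

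In this paper we give such bounds for an arbitrary decay of the Kolmogorov widths of the set of gradients. Theorem 5.1 is the lower bound, and Theorem 4.1 attains it with no logarithmic loss. Both concern deterministic methods that receive one active gradient per call, and the lower bound needs $n$ to be large. In the setting of [Pol.1], with gradients bounded by $K$ and $K$-Lipschitz in $y\in[0,1]$, and with $\kappa>1$ and $\varepsilon\le K^2/C$, the complexity is of order

$$\Big(\frac{K^2}{c\varepsilon}\Big)^{1/3}+\kappa^{2/5}\Big(\frac{K^2}{c\varepsilon}\Big)^{1/5}. \tag{1.2}$$

In this case the lower bound also holds for methods that see all the values $\phi(x,\cdot)$ and choose which gradient to compute (Theorem 6.1). It therefore applies to every deterministic discretization of the method in [Pol.1], fixed or adaptive.

## 2. PRELIMINARY RESULTS

We work with a single max function,

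$$\psi(x)=\max_{y\in Y}\phi(x,y), \tag{2.1}$$

where $Y$ is compact and $\phi$, $\nabla_x\phi$ are continuous. In phase I, $\psi$ is the largest constraint value. Problem $\mathbf P$ is reduced to (2.1) in Corollary 4.1. The starting point is $0$, and $X_0\triangleq\{x\mid\psi(x)\le\psi(0)\}$.

A *rank profile* is a nonincreasing, right-continuous function $r:(0,\infty)\to\{0,2,3,4,\dots\}$ that vanishes exactly on $[G,\infty)$, for some $G>0$.

**Assumption 2.1 :** There are $0<c\le C$ and a rank profile $r$ such that

(i) each $\phi(\cdot,y)$ is twice continuously differentiable, with Hessian between $cI$ and $CI$;

(ii) for every $x\in X_0$ and $\omega>0$, all the vectors $\nabla_x\phi(x,y)$, $y\in Y$, lie within distance $\omega$ of some linear subspace of dimension at most $r(\omega)$. ■

Thus $r$ is an inverse of a bound on the Kolmogorov widths of the set of gradients, and the gradients have norm at most $G$ on $X_0$. The subspaces may vary with $x$ and are unknown to the method.

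Called at $x$, the *active gradient oracle* returns $\psi(x)$, some maximizer $y$ in (2.1), and $\nabla_x\phi(x,y)$. A *deterministic method* chooses each point as a function of $c,C,r,\varepsilon$ and the earlier answers. It must work whichever maximizers are returned. We define

$$q(\omega)\triangleq k+\sqrt{\kappa k},\quad\text{where } k=\max\{1,r(\omega)\}, \tag{2.2a}$$

$$\mathcal N(\varepsilon)\triangleq\int_0^G\min\Big\{q(\omega),\frac{\omega^2}{c\varepsilon}\Big\}\frac{d\omega}\omega . \tag{2.2b}$$

Until Section 6, the symbols $\lesssim$ and $\asymp$ hide absolute constants only.

Let $x^*$ minimize $\psi$. We use the following standard consequences of Assumption 2.1 [Nes.1]:

$$\phi(w,y)\ge\phi(x,y)+\langle\nabla_x\phi(x,y),w-x\rangle+\tfrac1{2C}\|\nabla_x\phi(w,y)-\nabla_x\phi(x,y)\|^2, \tag{2.3a}$$

$$\tfrac c2\|x-x^*\|^2\le\psi(x)-\psi(x^*),\qquad \psi(0)-\psi(x^*)\le G^2/(2c). \tag{2.3b}$$

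We also need three published inequalities.

**Proposition 2.1 :**

(i) [Lov.1] Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.

(ii) [Sid.1] If $\zeta$ is a centered Gaussian vector, the probability of a finite intersection of events $\{|\langle g_s,\zeta\rangle|\le t_s\}$ is at least the product of their probabilities.

(iii) [Bra.1] A probability density proportional to $e^{-f(x)-\|x\|^2/(2\sigma^2)}$, with $f$ convex, has covariance at most $\sigma^2I$. ■

Let $\Gamma_{p,\sigma}$ be the Gaussian measure with mean $p$ and covariance $\sigma^2I$, and let KL denote relative entropy. For a probability measure $\nu'$ with mean $v'$, put $H_\sigma(\nu')\triangleq{\rm KL}(\nu'\,|\,\Gamma_{v',\sigma})$. Given $\beta>0$ and a maximum $\hat\psi$ of finitely many affine functions, define

$$\Lambda\triangleq-\log\int e^{-\beta\hat\psi}\,d\Gamma_{p,\sigma},\qquad d\nu\triangleq e^{\Lambda-\beta\hat\psi}\,d\Gamma_{p,\sigma}, \tag{2.4a}$$

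$$v\triangleq\int x\,d\nu,\qquad \alpha\triangleq\int\hat\psi\,d\nu,\qquad \ell(x)\triangleq\alpha+\frac{\langle p-v,x-v\rangle}{\beta\sigma^2}. \tag{2.4b}$$

**Lemma 2.1 :** Let $\nu'$ have mean $v'$ and finite $H_\sigma(\nu')$. Then

(i) $\Lambda\le\beta\int\hat\psi\,d\nu'+H_\sigma(\nu')+\|v'-p\|^2/(2\sigma^2)$, with equality for $\nu'=\nu$.

(ii) $H_\sigma(\nu)-H_\sigma(\nu')\le\beta[\int\hat\psi\,d\nu'-\ell(v')]$.

(iii) If $f$ is affine and $f(v)\ge\alpha+1/\beta$, then replacing $\hat\psi$ by $\max\{\hat\psi,f\}$ increases $\Lambda$ by at least $2/5$.

**Proof :** The right side of (i) equals $\Lambda+{\rm KL}(\nu'|\nu)$, which proves (i).

Applying Proposition 2.1(iii) to the exponential tilts of $\nu$ gives $\log\int e^{\langle h,x-v\rangle}d\nu\le\sigma^2\|h\|^2/2$ for all $h$. By the variational formula for relative entropy, ${\rm KL}(\nu'|\nu)\ge\|v'-v\|^2/(2\sigma^2)$. Subtracting the equality case of (i) and expanding the squares gives (ii).

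For (iii), consider the log-concave probability measure on $\{(x,t)\mid t\ge\hat\psi(x)\}$ proportional to $e^{-\beta t}dt\,d\Gamma_{p,\sigma}(x)$. Its mean $(v,\alpha+1/\beta)$ lies in $\{t\le f(x)\}$. By Proposition 2.1(i), $e^{-\Lambda}$ is multiplied by at most $1-1/e<e^{-2/5}$. ■

**Lemma 2.2 :** Suppose that Assumption 2.1 holds, $w\in X_0$ and $\omega>0$. There is a matrix $0\prec\Sigma\preceq I$ such that $\|\Sigma^{1/2}\nabla_x\phi(w,y)\|\le3\omega$ for all $y\in Y$, and

$$-\tfrac12\log\det\Sigma\le7r(\omega)+8\int_\omega^\infty r(t)\,\frac{dt}t. \tag{2.5}$$

**Proof :** Let $n_l=\lfloor2^{-l}r(\omega)\rfloor$ for $l=0,\dots,L$, where $L$ is the first index with $n_L=0$. Let $u_l$ be the least $u\ge\omega$ with $r(u)\le n_l$, and let $E_l$ be a subspace given by Assumption 2.1(ii) for the tolerance $u_l$. Let $P_l$ be the orthogonal projection onto $E_l+E_{l+1}$, and set

$$\Sigma^{-1}=I+\sum_{l<L}\lambda_lP_l,\qquad\lambda_l=(2^{l+1}u_{l+1}/\omega)^2 .$$

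Let $g=\nabla_x\phi(w,y)$, and let $g_l$ be its projection onto $E_l$. Then $g=(g-g_0)+\sum_{l<L}(g_l-g_{l+1})$, with $\|g-g_0\|\le\omega$ and $\|g_l-g_{l+1}\|\le2u_{l+1}$. Since $\Sigma\preceq(I+\lambda_lP_l)^{-1}$, we get $\|\Sigma^{1/2}g\|\le\omega+\sum_l2^{-l}\omega\le3\omega$.

Because $\det(I+A+B)\le\det(I+A)\det(I+B)$ for $A,B\succeq0$,

$$-\tfrac12\log\det\Sigma\le\sum_{l<L}n_l\log(2\lambda_l)\le7r(\omega)+2\int_\omega^\infty\sum_{l:\,u_{l+1}>t}n_l\ \frac{dt}t .$$

If $l$ is the first index in the last sum, then $r(t)\ge n_{l+1}+1\ge n_l/2$. Hence that sum is at most $2n_l\le4r(t)$. ■

## 3. THE ALGORITHM

The algorithm is a proximal bundle method [Kiw.1], accelerated as in [Gul.1], in which the proximal point is replaced by the mean $v$ in (2.4b). Such means approximate proximal points in [Osh.1], and cutting at a mean is the principle of the center of gravity method [Lev.1]. Balancing inner against outer work follows [Lin.2].

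Old cuts are kept, but are lowered at every iteration. This lets us bound the total number of null steps without paying for each subproblem afresh. The algorithm is conceptual: the integrals in (2.4a-b), whose dimension is at most the number of cuts, are assumed to be computed exactly. It does not use $\varepsilon$.

**Algorithm 3.1 :**

**Parameters :** $c$, $C$, $r(\cdot)$.

**Data :** $x_0=z_0=0$, $N_0=1+\sqrt\kappa$, $\omega_0=GN_0$.

**Step 0 :** Set $i=0$. Call the oracle at $0$, obtaining a gradient $g$, and set $\hat\psi(x)=\psi(0)+\langle g,x\rangle$.

**Step 1 :** Set

$$\tau_i=\tfrac1{60}\min\{1,N_i/\kappa\},\quad\beta_i=\frac{cN_i^2}{\omega_i^2},\quad\sigma_i=\frac{2\tau_i}{\sqrt{c\beta_i}},\quad\delta_i=30\sigma_i\omega_i, \tag{3.1}$$

and $p_i=x_i+\tau_i(1-\tau_i)(z_i-x_i)$. Replace $\hat\psi$ by $\hat\psi-\delta_i$.

**Step 2 :** Compute $v$ and $\alpha$ from (2.4a-b), using $\beta_i,p_i,\sigma_i$. Call the oracle at $v$, obtaining a gradient $g$.

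**Step 3 :** If $\psi(v)>\alpha+2\delta_i$, make a *null step*: replace $\hat\psi(x)$ by $\max\{\hat\psi(x),\ \psi(v)+\langle g,x-v\rangle-\delta_i\}$ and go to Step 2.

**Step 4 :** Set $z_{i+1}=x_i+(v-x_i)/\tau_i$. Set $x_{i+1}=v$ if $\psi(v)\le\psi(x_i)$, and $x_{i+1}=x_i$ otherwise.

**Step 5 :** Let $\rho_i=(1+\tau_i/4)^{1/2}$. If $q(\omega_i/\rho_i)\le N_i$, set $(\omega_{i+1},N_{i+1})=(\omega_i/\rho_i,N_i)$. Otherwise set $(\omega_{i+1},N_{i+1})=(\omega_i,\rho_iN_i)$. Increase $i$ by one and go to Step 1. ■

In the analysis we suppose that Assumption 2.1 holds. Adding a constant to $\phi$ does not change the iterates, so we also suppose that $\psi(x^*)=0$. Clearly $\hat\psi\le\psi$ and $x_i\in X_0$. Let

$$B_i\triangleq\beta_i\delta_i=60\tau_iN_i,\qquad W_i\triangleq\sum_{j<i}B_j,\qquad V_i\triangleq\beta_i\big[\psi(x_i)+\tfrac c8\|z_i-x^*\|^2\big]. \tag{3.2}$$

**Lemma 3.1 :** For all $i$,

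(i) $q(\omega_i)\le N_i\le2q(\omega_i/2)$ and $B_i\ge\max\{1,r(\omega_i)\}$;

(ii) $\delta_{i+1}\le\delta_i\le\omega_i^2/C$, $\ \sigma_i/2\le\sigma_{i+1}\le\sigma_i$, $\ \tau_i\le\tau_{i+1}\le2\tau_i$, $\ B_{i+1}\le2B_i$, and $\beta_{i+1}=(1+\tau_i/4)\beta_i$;

(iii) $\int_{\omega_i}^\infty r(t)\,dt/t\le W_i$.

**Proof :** The bounds on $N_i$ hold for $i=0$ and are preserved by both branches of Step 5. The bound on $B_i=\min\{N_i,N_i^2/\kappa\}$ then follows from (2.2a). Part (ii) follows from $\sigma_i=\omega_i/(30c\max\{N_i,\kappa\})$ and $\rho_i^2\le2$. For (iii), note that $r$ vanishes above $\omega_0$, and that a reduction of $\omega_j$ adds at most $N_j\log\rho_j\le B_j$ to the integral. ■

The next three lemmas concern any one pass through Step 2 in iteration $i$. We drop the subscript $i$ from $\tau,\beta,\sigma,\delta,\omega,p$. A cut $s$ created in iteration $j$ has *age* $k_s=i-j+1$, with $j=0$ for the initial cut. Put

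$$\eta\triangleq10^{-4},\qquad\pi\triangleq2\sum_s\eta^{k_s},\qquad\vartheta\triangleq2B_i+\pi, \tag{3.3}$$

where the sum is over the cuts present. The use of Proposition 2.1(ii) to show that a polytope with few faces is large goes back to [Glu.1].

**Lemma 3.2 :** Let $w\in X_0$. Let $\zeta$ be a centered Gaussian vector whose covariance $Q\preceq9\sigma^2I$ satisfies $\|Q^{1/2}\nabla_x\phi(w,y)\|\le3\sigma\omega$ for all $y$. Then there is a set $S=-S$ such that ${\rm Prob}(\zeta\in S)\ge e^{-\pi}$ and $\hat\psi(w+h)\le\psi(w)$ for all $h\in S$.

**Proof :** Let cut $s$ have slope $g_s$ and index $y_s$, and put $u_s=\|g_s-\nabla_x\phi(w,y_s)\|/\omega$. Let $t_s$ be $\psi(w)$ minus the current value of the cut at $w$. The cut has been lowered by at least $k_s\delta$. By (2.3a) and $\delta\le\omega^2/C$,

$$t_s\ge\delta(k_s+u_s^2/2)\ge\tfrac12\delta\sqrt{k_s}\,(1+u_s)=15\sigma\omega\sqrt{k_s}\,(1+u_s).$$

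The standard deviation of $\langle g_s,\zeta\rangle$ is at most $3\sigma\omega(1+u_s)$. Hence ${\rm Prob}(|\langle g_s,\zeta\rangle|>t_s)\le e^{-25k_s/2}\le\eta^{k_s}$. Take $S=\{h\mid|\langle g_s,h\rangle|\le t_s\ \forall s\}$, and apply Proposition 2.1(ii) together with $1-t\ge e^{-2t}$ for $0\le t\le1/2$. ■

**Lemma 3.3 :** $\Lambda\le V_i+7B_i+8W_i+\pi$. Consequently every iteration has finitely many null steps.

**Proof :** Let $w_i\triangleq(1-\tau)x_i+\tau x^*\in X_0$. Then $p-w_i=\tau[(1-\tau)(z_i-x^*)+\tau(x_i-x^*)]$ and $\tau^2/(2\sigma^2)=c\beta/8$. By convexity and (2.3b),

$$(1-\tau)\beta\psi(x_i)+\|p-w_i\|^2/(2\sigma^2)\le(1-\tfrac34\tau)V_i. \tag{3.4}$$

Apply Lemma 3.2 at $w_i$ with $Q=\sigma^2\Sigma$, where $\Sigma$ is given by Lemma 2.2. Let $\nu'$ be the law of $w_i+\zeta$ conditioned on $\zeta\in S$. It has mean $w_i$, and $\int\hat\psi\,d\nu'\le\psi(w_i)\le(1-\tau)\psi(x_i)$. Its density with respect to $\Gamma_{w_i,\sigma}$ is at most $e^\pi(\det\Sigma)^{-1/2}$. The bound now follows from Lemma 2.1(i), (2.5), (3.4) and Lemma 3.1.

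Since $\delta\ge1/\beta$, a null step increases $\Lambda$ by at least $2/5$, by Lemma 2.1(iii). It increases the bound by only $2\eta$, so the number of null steps is finite. ■

The next lemma involves the rank only at the current tolerance $\omega$. Its role is similar to that of the parameter bound for the entropic barrier [Bub.1].

**Lemma 3.4 :** Let $w\in X_0$, $u\in\mathbb R^n$ and $\sigma'\in[\sigma/2,\sigma]$. Let $\nu'$ have mean $v'$ and finite $H_{\sigma'}(\nu')$. Then

$$3[H_\sigma(\nu)-H_{\sigma'}(\nu')-\vartheta]\le\beta\Big[\int\hat\psi\,d\nu'-\ell(v')\Big]+\beta[\hat\psi(u)-\ell(u)]+\beta[\psi(w)-\ell(w)]. \tag{3.5a}$$

In particular,

$$\beta[\hat\psi(u)-\ell(u)]\ge-3\vartheta-\beta[\psi(w)-\ell(w)], \tag{3.5b}$$

$$\beta[\psi(w)-\ell(w)]\ge-2\vartheta. \tag{3.5c}$$

**Proof :** Let $E$ be the subspace given by Assumption 2.1(ii) for $w$ and $\omega$. Lemma 3.2 applies with $Q$ equal to $9\sigma^2-\sigma'^2$ times the projection onto $E^\perp$. Let $\zeta$ be this Gaussian vector conditioned on $S$, and let $X'$ be independent of it, with law $\nu'$. Let $\nu''$ be the law of $(X'+u+w+\zeta)/3$. Its mean is $v''=(v'+u+w)/3$, and by convexity

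$$3\int\hat\psi\,d\nu''\le\int\hat\psi\,d\nu'+\hat\psi(u)+\psi(w).$$

Suppose instead that $X'$ had law $\Gamma_{v',\sigma'}$ and that $\zeta$ were unconditioned. The same formula would then give a Gaussian measure $\Gamma''$ with mean $v''$, variance $\sigma^2$ on $E^\perp$, and variance $\sigma'^2/9$ on $E$. Relative entropy does not increase under a map, so ${\rm KL}(\nu''|\Gamma'')\le H_{\sigma'}(\nu')+\pi$.

The density of $\Gamma''$ with respect to $\Gamma_{v'',\sigma}$ is at most $6^{r(\omega)}\le e^{2B_i}$. Hence $H_\sigma(\nu'')\le H_{\sigma'}(\nu')+\vartheta$, and Lemma 2.1(ii), applied to $\nu''$, gives (3.5a).

Taking $\nu'=\nu$ and $\sigma'=\sigma$ gives (3.5b). Taking $u=w$ in (3.5b) and using $\hat\psi\le\psi$ gives (3.5c). ■

## 4. RATE OF CONVERGENCE

Let $v_i,\alpha_i,\ell_i,\pi_i,\vartheta_i$ denote the values at the last pass through Step 2 in iteration $i$. Let $\Lambda_i^-$ and $\Lambda_i^+$ be the values of $\Lambda$ at the first and last passes. By Steps 3 and 4 and (3.5c), the following quantities are nonnegative:

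$$a_i\triangleq\beta_i[\alpha_i+2\delta_i-\psi(x_{i+1})],\qquad b_i\triangleq\beta_i[\psi(x_i)-\ell_i(x_i)]+2\vartheta_i, \tag{4.1a}$$

$$D_i\triangleq\|v_i-p_i\|^2/(2\sigma_i^2),\qquad \Delta_i\triangleq\beta_i[\psi(x_i)-\psi(x_{i+1})]. \tag{4.1b}$$

**Lemma 4.1 :** $\ V_{i+1}+a_i+D_i+\tfrac12b_i+\tfrac12\tau_iV_i\le V_i+4\vartheta_i$.

**Proof :** Since $v_i-w_i=\tau(z_{i+1}-x^*)$, the definition of $\ell_i$ gives

$$\beta\alpha_i+\tfrac{c\beta}8\|z_{i+1}-x^*\|^2+D_i=\beta\ell_i(w_i)+\|p-w_i\|^2/(2\sigma^2).$$

By (4.1a) and (3.5c) at $x^*$, we have $\beta\ell_i(w_i)\le(1-\tau)[\beta\psi(x_i)-b_i]+2\vartheta_i$. Also $\beta\alpha_i\ge\beta\psi(x_{i+1})+a_i-\vartheta_i$. With (3.4), this yields

$$\frac{V_{i+1}}{1+\tau/4}+a_i+D_i+(1-\tau)b_i\le(1-\tfrac34\tau)V_i+3\vartheta_i .$$

Multiplying by $1+\tau/4$ gives the result. ■

Next we show that little of the increase in $\Lambda$ is lost when the center moves.

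**Lemma 4.2 :** $\ \Lambda_i^+-\Lambda_{i+1}^-\le16(\vartheta_i+a_i+b_i+D_i+\Delta_i)$.

**Proof :** Let $\hat\psi$ and $\nu$ belong to the last pass of iteration $i$. Let primes denote the quantities at the first pass of iteration $i+1$, whose model is $\hat\psi-\delta'$. Put

$$H=H_\sigma(\nu),\qquad H'=H_{\sigma'}(\nu'),\qquad \lambda=\beta'/\beta\in[1,2],\qquad d=\beta\Big[\int\hat\psi\,d\nu'-\ell_i(v')\Big].$$

By Lemma 2.1(i),

$$\Lambda_i^+=\beta\alpha_i+H+D_i,\qquad \Lambda_{i+1}^-=\lambda d-B_{i+1}+H'+\beta'\ell_i(v')+\frac{\|v'-p'\|^2}{2\sigma'^2}. \tag{4.2}$$

Jensen's inequality and (3.5b), with $u=v'$ and $w=x_i$, give $d\ge-\vartheta_i-b_i$. Inequality (3.5a), with $u=w=x_i$, gives $H'\ge H-d/3-b_i$. Minimization over $v'$ shows that the last two terms in (4.2) sum to at least $\beta'\ell_i(p')-4D_i$. Since $0<\lambda-1/3\le2$ and $B_{i+1}\le\vartheta_i$,

$$\Lambda_{i+1}^-\ge H+\beta'\ell_i(p')-3\vartheta_i-3b_i-4D_i. \tag{4.3}$$

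Now $p'-v_i=s(v_i-x_i)$, where $s=\tau'(1-\tau')(1-\tau)/\tau$ if $x_{i+1}=v_i$, and $s=\tau'(1-\tau')/\tau-1$ if $x_{i+1}=x_i$. In both cases $|s|\le2$. Using also $\alpha_i\ge\psi(v_i)-2\delta\ge-2\delta$, we obtain

$$\beta'\ell_i(p')\ge\beta\alpha_i-\vartheta_i-4\beta|\alpha_i-\ell_i(x_i)|. \tag{4.4}$$

Finally, $\beta[\alpha_i-\ell_i(x_i)]=a_i+b_i-\Delta_i-2B_i-2\vartheta_i$, whose absolute value is at most $a_i+b_i+\Delta_i+3\vartheta_i$. Combining this with (4.2)-(4.4) gives the result. ■

**Lemma 4.3 :** For every $I\ge1$, the point $x_I$ is computed with $\lesssim W_I$ oracle calls, and $\psi(x_I)\le13W_I/\beta_I$.

**Proof :** Let $Z$ be the number of null steps in iterations $0,\dots,I-1$, and let $\Theta=1+4\sum_{i<I}\vartheta_i$. Each cut contributes at most $2\sum_{k\ge1}\eta^k\le4\eta$ to $\sum_i\pi_i$. Hence

$$\Theta\le1+8W_I+16\eta(Z+1). \tag{4.5}$$

Since $\beta_0=c/G^2$, (2.3b) gives $V_0\le1$. Summing Lemma 4.1, we find that $V_i\le\Theta$ for $i\le I$, and that

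$$\sum_{i<I}(a_i+b_i+D_i+\tau_iV_i)\le2\Theta.$$

Summation by parts, with $\beta_i-\beta_{i-1}\le\tau_i\beta_i/4$, gives $\sum_{i<I}\Delta_i\le V_0+\frac14\sum_{i<I}\tau_iV_i\le2\Theta$.

The first model is affine, so $\Lambda_0^-\ge-B_0-\frac12\beta_0^2\sigma_0^2G^2\ge-\Theta$. By Lemma 3.3, $\Lambda_{I-1}^+\le3\Theta$. Lemmas 2.1(iii) and 4.2 now give

$$\tfrac25Z\le\Lambda_{I-1}^+-\Lambda_0^-+\sum_{i<I-1}(\Lambda_i^+-\Lambda_{i+1}^-)\le72\,\Theta .$$

Substituting $Z\le180\Theta$ in (4.5), and using $W_I\ge1$, we get $\Theta\le13W_I$. Thus $\beta_I\psi(x_I)\le V_I\le13W_I$, and the number of calls is $1+I+Z\lesssim W_I$. ■

**Theorem 4.1 :** There is an absolute constant $A$ such that, under Assumption 2.1, for every $n$ and every $0<\varepsilon\le G^2/C$, Algorithm 3.1 produces an iterate with $\psi(x_I)-\psi(x^*)\le\varepsilon$ within $A\mathcal N(\varepsilon)$ calls of the active gradient oracle. In particular, if $\min\psi\le-\varepsilon$, this iterate satisfies $\psi(x_I)\le0$.

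**Proof :** Write $\mathcal N=\mathcal N(\varepsilon)$. Let $\bar\omega$ be the smaller of $G$ and the least $\omega$ with $q(\omega)\le\omega^2/(c\varepsilon)$. Then

$$\mathcal N=\frac{\bar\omega^2}{2c\varepsilon}+\int_{\bar\omega}^Gq(\omega)\frac{d\omega}\omega,\qquad \mathcal N\ge\int_0^1\min\{\sqrt\kappa,\kappa u^2\}\frac{du}u=\frac{\sqrt\kappa\,(2+\log\kappa)}4 .$$

Since $q=N_0$ on $[G,\infty)$, it follows that $q(\bar\omega)\le4\mathcal N$ and $\int_{\bar\omega}^{\omega_0}q\,d\omega/\omega\le5\mathcal N$.

If Step 5 increases $N_i$, then $B_i\lesssim N_{i+1}-N_i$. Otherwise $B_i\lesssim N_i\log(\omega_i/\omega_{i+1})$. By Lemma 3.1(i),

$$W_I\lesssim N_I+\int_{\omega_I}^{\omega_0}\min\{N_I,q(\omega/2)\}\frac{d\omega}\omega\lesssim\mathcal N+N_I\Big(1+\log_+\frac{2\bar\omega}{\omega_I}\Big).$$

If $\omega_I\ge2\bar\omega$, the last term is at most $2q(\bar\omega)\le8\mathcal N$. If $\omega_I<2\bar\omega$, it is at most $2N_I\bar\omega/\omega_I=2\bar\omega\sqrt{\beta_I/c}$. As $\bar\omega^2\le2c\varepsilon\mathcal N$, there is an absolute constant $A_1$ with

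$$W_I\le A_1\big(\mathcal N+\sqrt{\varepsilon\mathcal N\beta_I}\big)\quad\text{for all } I.$$

Let $I$ be the first index with $W_I\ge A_2\mathcal N$, where $A_2=\max\{2A_1,52A_1^2,5\}$. Then $\beta_I\ge W_I^2/(4A_1^2\varepsilon\mathcal N)$, and Lemma 4.3 gives $\psi(x_I)\le\varepsilon$. Since $W_1\le N_0\le4\mathcal N$, we have $I\ge2$. Hence $W_I\le3W_{I-1}\le3A_2\mathcal N$, and Lemma 4.3 bounds the number of calls. ■

**Remark 4.1 :** For a maximum of $k\ge2$ functions we may take $r=k$ on $(0,G)$, which gives $O((k+\sqrt{k\kappa})\log(1/\varepsilon))$ calls. This improves the factor $k\sqrt\kappa$ of [Lin.1] on such problems. The method in [Lin.1] covers a larger class and needs fewer parameters. ■

Now consider $\mathbf P$, with solution $x^*$ and $\psi_+\triangleq\max\{0,\psi^1,\dots,\psi^m\}$. Under Assumption 4.1 of [Pol.1] (the Hessian bounds and Slater's condition), Lemma 4.3 of that paper gives a cost multiplier $\bar\mu^0\in(0,1]$ such that

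$$\bar\mu^0[\psi^0(x^*)-\psi^0(x)]\le(1-\bar\mu^0)\psi_+(x)\quad\text{for all } x. \tag{4.6}$$

**Corollary 4.1 :** Suppose that all the $\phi^j$ satisfy Assumption 2.1(i), that (4.6) holds, and that a number $\gamma\ge1/\bar\mu^0$ is known. Suppose that the gradients of all the $\phi^j$ together satisfy Assumption 2.1(ii) on the initial level set of $\psi^0+\gamma\psi_+$. Then, for $\varepsilon\le G^2/C$, a point with $\psi^0(x)\le\psi^0(x^*)+\varepsilon$ and $\psi_+(x)\le\varepsilon$ is found with $\lesssim(1+\gamma)^2\mathcal N(\varepsilon)$ gradients.

**Proof :** By (4.6), $\psi^0(x)+\gamma\psi_+(x)-\psi^0(x^*)$ bounds both errors, and it vanishes at $x^*$. The function $\psi^0+\gamma\psi_+$ is the maximum of the functions $\phi^0(\cdot,y)$ and $\phi^0(\cdot,y)+\gamma\phi^j(\cdot,y')$. These satisfy Assumption 2.1 with $c$, $(1+\gamma)C$ and $r(\cdot/(1+\gamma))$. This change multiplies (2.2b) by at most $(1+\gamma)^2$, and each oracle call uses at most two gradients. ■

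## 5. LOWER BOUNDS

We construct one family of problems for the term $\sqrt{\kappa r}$ in $q$, and another for the term $r$. Both have levels $i=1,\dots,L$, with slopes $h_i>0$ satisfying $h_{i+1}\le h_i/8$, and integer sizes $1\le J_1\le\dots\le J_L$. Set $J_0=0$ and $h_{L+1}=0$.

We call a finite family $\phi_j(x)=\frac c2\|x\|^2+f_j(x)$ *admissible* if it satisfies Assumption 2.1(i) and, for every $x$ and every $i=0,\dots,L$, the vectors $\nabla f_j(x)$ lie within $2h_{i+1}$ of a subspace of dimension at most $J_i$. The case $i=0$ says that $\|\nabla f_j\|\le2h_1$. Consequently

$$c\|x\|\le4h_1\quad\text{and}\quad\|\nabla\phi_j(x)\|\le6h_1\quad\text{for } x\in X_0. \tag{5.1}$$

The first construction uses resisting oracles [Nem.1], chains [Nes.1], local smoothing [Guz.1], and parallel chains as in [Woo.1]. Here the chains are allowed to branch, so that their number grows as their slopes decrease.

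**Lemma 5.1 :** Let $C>c$, let $J_i$ divide $J_{i+1}$, and let $T_1,\dots,T_L$ be positive integers. Put

$$\xi_i=\frac{h_i}{4cJ_iT_i},\qquad\varrho_i=\frac{2h_i}{C-c},\qquad D=\sum_iJ_iT_i.$$

Suppose that $n\ge2D$ and that

(a) for each $i$, either $T_i=1$ or $24J_iT_i^2\le\kappa-1$;

(b) $2\xi_{i+1}+2\varrho_{i+1}\le\xi_i$ for $i<L$;

(c) $\varepsilon<h_L^2/(64cJ_LT_L)$.

Consider a deterministic method which, at each point, receives the values of all members of the family and then the gradients of at most $k_0$ members of its choice. There is an admissible family of $J_L$ functions such that $\min\psi=-\varepsilon$ and $\psi>0$ at the first $\lceil D/(2k_0)\rceil$ points of the method.

**Proof :** *The family.* Take a forest with $J_i$ nodes on level $i$, in which each node on a level $i<L$ has $J_{i+1}/J_i$ children. A node $o$ on level $i$ owns $T_i$ coordinates $x_{o,1},\dots,x_{o,T_i}$, taken along orthonormal directions to be chosen later. Let $x_{o,0}$ denote the last coordinate of its parent, with $x_{o,0}=0$ on level 1. Define

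$$f_o(x)=h_i\max_\lambda\Big\{\sum_k\lambda_ku_k-\frac{\varrho_i}2\Big[\sum_k\lambda_k^2+\Big(\sum_k\lambda_k\Big)^2\Big]\Big\},\qquad u_k=x_{o,0}-x_{o,k}+b_{i,k}, \tag{5.2}$$

where $\lambda\in\mathbb R^{T_i}$ ranges over $\lambda\ge0$, $\sum_k\lambda_k\le1$. The constants $b_{i,k}$ are specified below. For each leaf $j$, let $f_j$ be the sum of the $f_o$ along the path from its root to $j$.

In the variables $(x_{o,0},\dots,x_{o,T_i})$, the gradient of $f_o$ is $h_i(\sum_k\lambda_k,-\lambda)$, where $\lambda$ is the maximizer. Its norm is at most $\sqrt2h_i$. The bracket in (5.2) is the squared norm of $(\sum_k\lambda_k,-\lambda)$, so $f_o$ is convex with an $(h_i/\varrho_i)$-Lipschitz gradient.

Along a path, levels of equal parity involve disjoint coordinates. Hence $\nabla f_j$ is $(C-c)$-Lipschitz. Also, $\nabla f_j$ is within $\sqrt2\sum_{l>i}h_l\le2h_{i+1}$ of its partial sum up to level $i$, and there are only $J_i$ such partial sums.

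*The minimizer.* Let $\bar x$ have coordinates $\xi_{i,k}=(2-k/T_i)\xi_i$ at every node on level $i$, and no other component. Put $\xi_0=s_{L+1}=0$ and define, for $i=L,\dots,1$,

$$\lambda_{i,k}=\frac{cJ_i\xi_{i,k}}{h_i}+\mathbf 1_{\{k=T_i\}}\frac{h_{i+1}}{h_i}s_{i+1},\qquad s_i=\sum_k\lambda_{i,k}, \tag{5.3a}$$

$$b_{i,k}=\xi_{i,k}-\xi_{i-1}+\varrho_i(\lambda_{i,k}+s_i). \tag{5.3b}$$

Then $s_i\le\frac12+\frac18s_{i+1}\le1$. By (5.3b), the vector $(\lambda_{i,k})_k$ is the maximizer in (5.2) at $\bar x$.

By (5.3a), the average of the $\phi_j$, in which each node on level $i$ has weight $1/J_i$, has zero gradient at $\bar x$. All the $\phi_j$ have the same value there. Therefore

$$\psi(x)\ge\psi(\bar x)+\tfrac c2\|x-\bar x\|^2. \tag{5.4}$$

*The chain property.* If the maximizer in (5.2) has $\lambda_l>0$, then optimality gives $u_l>0$ and $u_k-u_l\le\varrho_i$ for all $k$. For $k<l$, condition (a) gives $b_{i,k}-b_{i,l}\ge\xi_i/T_i-\varrho_i\ge2\varrho_i$. For $i>1$, condition (b) gives $b_{i,k}<0$.

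Order the coordinates on the path to $j$ by level, and within a node by $k$. The preceding inequalities imply:

(Z) If the path coordinates of $x$ vanish from some position onward, then those of $\nabla f_j(x)$ vanish after that position.

The inequalities used have a positive margin. Hence (Z) survives when the $f_o$ are convolved with a smooth kernel of sufficiently small support, as do the gradient bounds. We make this convolution, after which the family is admissible and (5.4) holds up to an arbitrarily small additive error. We then add a constant so that $\min\psi=-\varepsilon$. This constant does not depend on the directions.

*The oracle.* Every direction will be orthogonal to all the points queried up to and including the call at which it is fixed. The values at a query point are therefore determined by the directions already fixed.

When $\nabla\phi_j$ is requested, fix the first free direction on the path to $j$, if there is one. By (Z), this determines the gradient. After the last point, fix all the remaining directions. These choices are possible because $n\ge2D$.

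Before each of the points in question is queried, fewer than $D/2$ directions have been fixed. If at least half of those on level $L$ had been fixed, then at least half of the leaves would have been started. At least half of the nodes on every earlier level would then be complete, for a total of at least $D/2$ directions.

So at each such point at least half of the coordinates on level $L$ vanish, and

$$\tfrac c2\|x-\bar x\|^2\ge\tfrac c4J_LT_L\xi_L^2=\frac{h_L^2}{64cJ_LT_L}>\varepsilon.$$

By (5.4), $\psi(x)>0$. ■

The second construction adapts the nested boxes of [Nem.1] to strong convexity and to a growing dimension.

**Lemma 5.2 :** Let $D=\sum_iJ_i$, $n\ge2D$ and $\varepsilon<h_L^2/(64cJ_L)$. For every deterministic method using the active gradient oracle, there are an admissible family and a choice of maximizers such that $\min\psi\le-\varepsilon$ and $\psi>0$ at the first $D$ points.

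**Proof :** Let $e_1,\dots,e_{J_L}$ be orthonormal vectors and let $\varsigma_{ij}=\pm1$ be signs, all to be chosen later. Put $|x|_i=\max_{j\le J_i}|\langle x,e_j\rangle|$ and

$$\varrho_i=\frac{h_i}{16cJ_i},\qquad t_1=0,\qquad t_{i+1}=t_i+\varrho_i\sum_{j\le J_i}\varsigma_{ij}e_j,$$

$$\psi_i(x)=\tfrac c2\|x-t_i\|^2+h_i\big(|x-t_{i+1}|_i-\varrho_i/2\big),\qquad\psi=\max_i\psi_i-\varepsilon .$$

For $l>i$, summing geometric series gives

$$\tfrac c2\|t_l-t_i\|^2\le\tfrac2{49}h_i\varrho_i,\qquad c\sum_j|\langle t_l-t_i,e_j\rangle|\le\tfrac1{14}h_i,\qquad|t_l-t_{i+1}|_L\le\tfrac17\varrho_i. \tag{5.5}$$

The function $\psi-\frac c2\|\cdot\|^2$ is a maximum of affine functions with slopes $-ct_l\pm h_le_j$, $j\le J_l$, which we index by $(l,j,\pm)$. By (5.5), these slopes lie within $2h_{i+1}$ of ${\rm span}\{e_1,\dots,e_{J_i}\}$, so the family is admissible. Also $\psi_i(t_{L+1})\le h_i\varrho_i(\frac2{49}+\frac17-\frac12)<0$ for all $i$. Hence $\min\psi\le-\varepsilon$.

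Suppose that $x\perp e_j$ for $j>J_i$, and that $d\triangleq|x-t_{i+1}|_i\ge\varrho_i$. Then $|x-t_i|_L\le2d$. For $l>i$, (5.5) gives

$$\psi_l(x)-\tfrac c2\|x-t_i\|^2\le\big(\tfrac17+\tfrac2{49}+\tfrac17\big)h_id<\tfrac12h_id\le\psi_i(x)-\tfrac c2\|x-t_i\|^2. \tag{5.6}$$

Thus later levels are inactive at $x$, and $\psi(x)\ge h_i\varrho_i/2-\varepsilon>0$.

The oracle works in phases $i=1,\dots,L$, where phase $i$ lasts for $J_i$ calls. At the start of phase $i$, it fixes $e_j$ for $J_{i-1}<j\le J_i$, orthogonal to all the earlier points.

At a point $x$, it selects, among the $j\le J_i$ with $\varsigma_{ij}$ still free, one that maximizes $|\langle x-t_i,e_j\rangle|$. It fixes this sign so that

$$|\langle x-t_{i+1},e_j\rangle|=|\langle x-t_i,e_j\rangle|+\varrho_i.$$

Whatever the later signs are, $|x-t_{i+1}|_i$ is then at least $\varrho_i$, and it is attained at a coordinate whose sign is fixed. By (5.6), the value $\psi(x)>0$ and an active gradient are determined by the choices already made. ■

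**Theorem 5.1 :** There are absolute constants $a,A>0$ with the following property. Let $0<c\le C$, let $r$ be a rank profile, let $\varepsilon>0$, and let $n\ge A\mathcal N(\varepsilon)$. For every deterministic method using the active gradient oracle, there are a problem satisfying Assumption 2.1 and a choice of maximizers such that $\min\psi\le-\varepsilon$, while $\psi>0$ at the first $\lfloor a\mathcal N(\varepsilon)\rfloor$ points of the method. One can take $Y=[0,1]$, with $\phi$ and $\nabla_x\phi$ Lipschitz on bounded sets.

**Proof :** Let $h_i=8^{-i-1}G$, $r_i=r(8h_i)$ and $E_i=h_i^2/(65c\varepsilon)$ for $i\ge1$. Since $q$ is monotone,

$$\mathcal N(\varepsilon)\asymp\sum_{i\ge1}\min\{q(8h_i),E_i\}.$$

We consider two choices of sizes.

For Lemma 5.2, take $J_i=r_i-1$ and $n_i=J_i$.

For Lemma 5.1, which we use only if $\kappa\ge25$, let $\bar J$ be the largest power of 4 not exceeding $(\kappa-1)/24$. Let $J_i$ be the largest power of 4 not exceeding $\min\{r_i-1,\bar J\}$, and let $T_i=(\bar J/J_i)^{1/2}$. Then $n_i\triangleq J_iT_i\asymp(\kappa\min\{r_i,\kappa\})^{1/2}$ is nondecreasing, and (a) holds. Condition (b) holds because $\varrho_i\le\xi_i/3$ and $\xi_{i+1}\le\xi_i/8$.

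The sum of the available values of $n_i$ is $\asymp q(8h_i)$. Hence one of the two choices satisfies $\sum_i\min\{n_i,E_i\}\asymp\mathcal N(\varepsilon)$. Fix this choice, and let $L\ge0$ be the number of indices with $n_i\le E_i$. Since $n_i$ is nondecreasing and $E_i$ decreases geometrically,

$$\mathcal N(\varepsilon)\asymp\sum_{i\le L}n_i+E_{L+1}.$$

If the first term is the larger, apply the corresponding lemma with levels $1,\dots,L$, taking $k_0=1$ in Lemma 5.1.

If the second term is the larger and $E_{L+1}\ge1$, use a single level with slope $h_{L+1}$. Reduce $J_{L+1}$, and $T_{L+1}$ if necessary, so that $D\in[E_{L+1}/2,E_{L+1}]$.

In both cases $D\asymp\mathcal N(\varepsilon)$. In the remaining case $\mathcal N(\varepsilon)\lesssim1$, and the assertion is trivial for small $a$.

It remains to verify Assumption 2.1(ii). For $\omega\ge G$ it follows from (5.1). For $\omega<G$, consider the last level $i$ of the family whose slope exceeds $\omega/8$. Adjoin $x$ to the subspace that admissibility gives for this level. The result has dimension at most $J_i+1\le r_i\le r(\omega)$, and all the gradients lie within $\omega$ of it. If there is no such level, use ${\rm span}\{x\}$.

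Finally, place the members of the family at equally spaced points of $[0,1]$ and interpolate linearly in $y$. This preserves $\psi$ and Assumption 2.1. ■

The same bound holds for $\mathbf P$ under the hypotheses of Corollary 4.1: take $\psi^0=\psi$ and $\psi^1=\psi-\psi(0)-1$. Thus that corollary is sharp for each fixed $\gamma$.

**Corollary 5.1 :** Fix $c$, $C$ and $r$. A deterministic method reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ calls of the active gradient oracle, uniformly over $n$ and over the problems satisfying Assumption 2.1, if and only if $r$ is bounded.

**Proof :** If $r$ is bounded, then $\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$. If $r\ge k$ on $(0,\omega')$, then $\mathcal N(\varepsilon)\ge k\log(\omega'/\sqrt{kc\varepsilon})$. For unbounded $r$, this holds with arbitrarily large $k$. ■

## 6. SMOOTH AND ANALYTIC DEPENDENCE ON THE INDEX

We now turn to classes defined by regularity in $y$. Throughout this section, Assumption 2.1(i) holds with $\kappa>1$, and $R\triangleq K^2/(c\varepsilon)\ge\kappa$. By *complexity* we mean the least worst case number of calls with which a deterministic method can query a point of accuracy $\varepsilon$, for all sufficiently large $n$. The same bounds hold for finding a point with $\psi\le0$ when $\min\psi\le-\varepsilon$.

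**Theorem 6.1 :** Let $d,s$ be positive integers, $p=d/s$ and $Y=[0,1]^d$. Consider the problems in which, for each $x\in X_0$, the map $y\mapsto\nabla_x\phi(x,y)$ and its partial derivatives of order less than $s$ are bounded by $K$ and $K$-Lipschitz. Up to constants depending only on $d$ and $s$, their complexity with the active gradient oracle is

$$R^{p/(p+2)}+\kappa^{2/(p+4)}R^{p/(p+4)}. \tag{6.1}$$

The lower bound remains valid if each call returns all the values $\phi(x,\cdot)$ and then the gradient at an index chosen by the method.

**Proof :** Taylor polynomials of degree $s-1$ on $k^d$ equal subcubes approximate the gradients within $O(Kk^{-s})$, and their coefficients span $O(k^d)$ dimensions. So Assumption 2.1(ii) holds with $G=K$ and $r(\omega)\lesssim(K/\omega)^p$. Then

$$\mathcal N(\varepsilon)\lesssim\int_0^\infty\big(\min\{u^{-p},Ru^2\}+\min\{\sqrt\kappa\,u^{-p/2},Ru^2\}\big)\frac{du}u,$$

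which is of order (6.1). Theorem 4.1 gives the upper bound.

For the lower bound we may suppose that $R$ is large, since $\kappa\le R$. Use Lemma 5.1 with one level, $J=k^d$, $h=a_1Kk^{-s}$ and $k_0=2^d$. Set $\phi(x,y)=\sum_j\chi_j(y)\phi_j(x)$. Here $\{\chi_j\}$ is a smooth tensor product partition of unity in which each member equals 1 somewhere, at most $2^d$ members are nonzero at any point, and derivatives of order $l\le s$ are $O(k^l)$.

The derivatives in $y$ involve only the $\nabla f_j$. Hence, by (5.1), the problem belongs to the class when $a_1=a_1(d,s)$ is small. Condition (c) holds if $JT\le a_2RJ^{-2/p}$, for a suitable $a_2(d,s)>0$.

With $T=1$ we can take $J\asymp R^{p/(p+2)}$, which gives the first term. Next take $J\asymp(R/\sqrt\kappa)^{2p/(p+4)}$, with a small constant. If $24J\le\kappa-1$, then $T=\lfloor((\kappa-1)/(24J))^{1/2}\rfloor$ satisfies (a) and (c), and $JT\asymp\sqrt{\kappa J}$ gives the second term. Otherwise $\kappa\lesssim R^{p/(p+2)}$, and the second term is $\lesssim$ the first. ■

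The case $d=s=1$ is (1.2). For fixed $\kappa$, the optimal error after $N$ gradients is therefore of order $K^2/(cN^3)$ as $N\to\infty$.

**Theorem 6.2 :** Let $Y=[0,1]$. Consider the problems in which, for each $x\in X_0$, the map $y\mapsto\nabla_x\phi(x,y)$ extends to a 1-periodic holomorphic map on $|{\rm Im}\,y|<1$, bounded by $K$. For fixed $\kappa>1$ and $R\to\infty$, their complexity with the active gradient oracle is $O(\log^2R)$ and $\Omega(\log^2R/\log\log R)$.

**Proof :** Truncating the Fourier series gives $r(\omega)\lesssim1+\log(K/\omega)$ with $G=K$. Theorem 4.1 then gives the upper bound.

For the lower bound, use Lemma 5.1 with

$$J_i=J=\lfloor\tfrac1{40}\log R\rfloor,\quad T_i=1,\quad h_i=Ke^{-8J}\theta^{i-1},\quad\theta=\min\Big\{\frac18,\frac{\kappa-1}{32J}\Big\}.$$

Conditions (a) and (b) hold. Condition (c) reads $Re^{-16J}\theta^{2L-2}>64J$, which permits $L\asymp\log R/\log\log R$.

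Set $\phi(x,y)=\sum_j\chi_j(y)\phi_j(x)$, using the Fejér kernels

$$\chi_j(y)=\frac1J\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)\cos 2\pi k(y-j/J).$$

These are nonnegative, sum to 1, and satisfy $\chi_j(j/J)=1$. Thus $\psi$ is unchanged, and the oracle can always return one of the points $j/J$.

On the strip, $|\chi_j|\le e^{2\pi J}$. By (5.1), the gradient is bounded there by $4h_1+2Je^{2\pi J}h_1\le K$. Lemma 5.1, with $k_0=1$, gives the lower bound $JL/2$. ■

## 7. CONCLUSION

Under the hypotheses of [Pol.1], no deterministic implementation can turn the dimension-free linear rate per iteration into one per gradient. The best uniform rate is $N^{-3}$, and reaching feasibility with Slater margin $\varepsilon$ takes of the order of $\varepsilon^{-1/3}$ gradients in the worst case. More generally, the integral (2.2b) gives the active gradient complexity for every rank profile, when $\varepsilon\le G^2/C$ and $n$ is large. In a fixed dimension one has $r\le\max\{n,2\}$, so a linear rate returns, with a ratio that depends on $n$.

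We have not treated randomized methods, the arithmetic cost of Algorithm 3.1, or the cost of locating the maximizing index. The best dependence on $\gamma$ in Corollary 4.1 and the factor $\log\log R$ in Theorem 6.2 are also left undetermined.
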